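# Transformers Provably Cross the Globality Barrier, But Not on Exchangeable Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tasks can a transformer learn from final answers alone? Abbe et al. (2024) conjectured that efficient weak learning is possible exactly when the task has constant *globality*, meaning that the token histogram and $O(1)$ tokens carry non-negligible information about the label. We settle both directions for balanced binary labels and constant alphabets. Constant globality is sufficient, for every input distribution. It is not necessary: a one-layer transformer with Gaussian initialization, trained by plain SGD, weakly learns a parity of $n/2$ bits whose globality exceeds $n/4$. The input bits are independent, and their law can be within any inverse-polynomial distance of uniform. If the last stage of training updates only the feedforward output weights, the accuracy tends to one. We also prove that the barrier does hold for noisy gradient descent on exchangeable inputs, and give the corrected criterion for independent tokens with boundedly many marginals. Our tool is the separation of the critical gradient component of Lyu et al. (2025), applied to the part of the gradient that does not depend on the label.

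## 1. Introduction

Chain-of-Thought (CoT) supervision lets transformers learn functions, such as parities, that are hard to learn end to end (Wies et al., 2023; Kim & Suzuki, 2025; Lyu et al., 2025). Such supervision is costly, so one would like to know when it is needed.

Abbe et al. (2024) proposed a general answer. They call a transformer *T-regular* if it has polynomial size, i.i.d. Gaussian weights and positional embeddings, and bidirectional attention. Their Conjecture 1 states that a task with a well-behaved input distribution is efficiently weakly learnable by a T-regular transformer if and only if it has constant globality. The "if" direction is stated for constant alphabets, and the "only if" direction is the *globality barrier*. Their Conjecture 2 extends the statement to unsupervised scratchpads. They proved hardness for one graph task. To our knowledge, both general directions have remained open.

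We approach the problem through an idea from the analysis of CoT. Lyu et al. (2025) showed that, at uniform attention, a single *critical gradient component* determines which positions a gradient step tells apart. In their setting, it is separated by the labels of intermediate steps. We observe that it can be separated with no label information at all, because the gradient also responds to differences between the token marginals.

**Our contribution.**

- **Constant globality is sufficient** (Thm. 3.1). A one-layer transformer weakly learns every such task, with all parameters trained by online SGD at one constant learning rate.
- **The barrier is false** (Thm. 4.3). The same algorithm weakly learns a well-behaved task of linear globality, even when all parameters have the same Gaussian initialization. This also refutes Conjecture 2, for a scratchpad of length one and a cost-sensitive loss.
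- **The barrier holds on exchangeable inputs** (Thm. 3.2), for noisy gradient descent at any depth and with any unsupervised scratchpad. For independent tokens with boundedly many marginals, the right criterion uses one histogram per marginal (Cor. 4.2).

**Comparison with related works.** Abbe & Boix-Adserà (2022) characterized weak learning by fully connected networks on uniform inputs. Our lower bound follows their symmetry method, which builds on Abbe & Sandon (2020). The new step bounds their alignment quantity by globality. Lavie et al. (2024) used representations of the symmetric group to study infinitely wide transformers.

Daniely & Malach (2020) and Shi et al. (2022) learn parity-like targets from structured inputs, but their labels correlate with individual coordinates. Ours is nearly independent of any $n/4$ bits together with the histogram. Training on random labels appears as the "junk flow" in lower bounds (Abbe & Sandon, 2020; Abbe et al., 2025), whereas here it produces the useful features. Cirrincione (2026) studies how token frequencies separate learned positional encodings. Nachum & Yehudayoff (2020) learn symmetric functions from a count, and our feedforward layer plays a similar role.

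**Organization.** Sec. 2 gives the setup. Sec. 3 states the general conditions, and Sec. 4 applies them to independent tokens and to parity. Limitations are in App. A and proofs in App. B–D.

## 2. Setup

### 2.1 Tasks and Their Globality

A task is a sequence of distributions of $(X,Y)\in\mathcal A^n\times\{\pm1\}$, where $|\mathcal A|$ is constant and $\mathbb EY=0$. We write $\mathrm{poly}$ for a positive quantity bounded by a fixed power of $n$, and take $n$ large.

Let $\mathcal B=(B_1,\dots,B_r)$ partition $[n]$ into a constant number of blocks, each of size $\Omega(n)$. The *block histogram* $N(x)$ lists the counts $N_{b,\alpha}=|\{i\in B_b:x_i=\alpha\}|$. The input is *$\mathcal B$-exchangeable* if permutations within blocks preserve its law.

**Definition 2.1 (Globality).** Let
$$\rho_k(\mathcal B)=\max_{|S|\le k}\ \mathbb E\big[\,\mathbb E[Y\mid X_S,N(X)]^2\,\big].$$
The task has *constant $\mathcal B$-globality* if $\rho_k(\mathcal B)\ge1/\mathrm{poly}$ for some constant $k$.

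For $r=1$ this is constant globality in the sense of Abbe et al. They use the mutual information $I(X_S,N;Y)$, which is within a factor of two of the expectation above.

Their Definition 6 calls an input *well-behaved* under two conditions. No value of $X$ may have inverse-polynomial probability. Also, every eigenvalue of the covariance of the token indicators must be $O(n^{-c}\sum_i\mathrm{Var}X_i)$ for some $c>0$.

### 2.2 Transformer and Training

**Self-attention.** Position $i$ is embedded as $z_i=e_{x_i}+p_i\in\mathbb R^d$. A classification token $z_0$ attends to all positions, and head $h$ has scores $\sigma^h=\mathrm{softmax}\big((\langle Q_hz_0,K_hz_i\rangle)_{i\le n}\big)$.

**Feedforward layer.** Given the attention output $u$, the transformer computes
$$f=\big\langle a,\ u+\lambda W_2\,\psi(\Gamma(W_1u+\mathbf b))\big\rangle .$$
The hidden width is $M$, the scalars $\lambda,\Gamma$ are fixed multipliers, and $\psi$ is softplus or GELU. We consider two versions.

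- **Model A.** Here $u=z_0+\sum_hV_h\sum_i\sigma_i^hz_i$, with constant $d$ and a constant number of heads. All parameters are independent $N(0,1)$, except that $p_i\sim N(0,\varepsilon^2I)$.
- **Model B.** There is one head with scalar values, as in Lyu et al.: $u=\sum_i\sigma_i\langle v,z_i\rangle$ and $a=1$. The dimension $d$ is polynomial, and *all* parameters are i.i.d. $N(0,1/d)$.

Small positional embeddings, as in Model A, are anticipated by Abbe et al. (2024, App. D) when they explain why globality includes the histogram. Model B shows that our counterexample does not need them. It is equivalent to standard normal parameters with a fixed multiplier $d^{-1/2}$.

**Answer and losses.** The answer $\hat y$ is $+1$ with probability $(1+\tanh f)/2$. The accuracy is therefore $(1+C(\theta))/2$, where $C(\theta)=\mathbb E[Y\tanh f]$. For $\kappa\in\{0,\pm\frac12\}$, define
$$\ell^{\rm sq}=\tfrac12(\tanh f-y)^2,\qquad \ell^{\rm err}_\kappa=(1-\kappa y)(1-y\tanh f),\qquad \ell^{\log}_\kappa=(1-\kappa y)\ln(1+e^{-2yf}).$$
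The loss $\ell^{\rm err}_{\pm1/2}$ is the expected cost of $\hat y$ when the two kinds of error cost 1 and 3. Up to a term depending only on $y$, the first two losses equal $\Psi(f)-y\tanh f$, with $\Psi=\frac12\tanh^2$ and $\Psi=\kappa\tanh$, respectively.

**Training.** *SGD* uses one fresh sample per step. *Noisy GD* updates
$$\theta\leftarrow\theta-\eta\big(\mathbb E[\mathrm{clip}_R\nabla\ell]+\zeta\big),\qquad \zeta\sim N(0,\tau^2I),$$
where $\mathrm{clip}_R$ projects onto the ball of radius $R$. The size, the number of steps $T$, all scale parameters and their inverses are polynomial. The task is *weakly learned* if $\mathbb E\,C(\theta_T)\ge1/\mathrm{poly}$.

## 3. Conditions for Provable Learning

### 3.1 Learning under Separation

**Intuitive analysis.** When $p=0$, the transformer sees only the histogram. The gradient at position $i$ has one part that is linear in the label and one that is free of it. High globality makes the first part negligible, but places no constraint on the second.

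For token values $\nu\in[-1,1]^{\mathcal A}$, write $\bar\nu=\frac1n\sum_i\nu(X_i)$. The second part is governed by
$$\textbf{Label-free critical gradient component:}\qquad \gamma_i=\mathbb E\big[\Psi'(2+\bar\nu)\,\nu(X_i)\big].$$
This has the form of the component of Lyu et al. with the label factor removed. The offset 2 only keeps $\Psi'$ away from zero. If $\gamma_i$ is constant within blocks and differs between them, training gives each block its own attention weight. The attention output then encodes the block histogram.

**Theorem 3.1 (Learnability).** Suppose the task has constant $\mathcal B$-globality and one of the following holds:

1. $r=1$, with an arbitrary input distribution.
2. The input is $\mathcal B$-exchangeable and, for some $\nu$,
$$|\gamma_i-\gamma_j|\ge1/\mathrm{poly}\quad\text{whenever $i,j$ lie in different blocks.}\tag{1}$$

Then, for suitable hyperparameters, Model A weakly learns the task by SGD and by noisy GD, with all parameters trained at one constant learning rate. The loss may be $\ell^{\rm sq}$, or $\ell^{\rm err}_\kappa$ for a suitable $\kappa\in\{\pm\frac12\}$.

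Case 1 is the "if" direction of the conjecture.

### 3.2 Hardness without Separation

**Problem setup.** Consider any model with mean answer $F(x;\theta)\in[-1,1]$ and differentiable loss $\ell(x,y;\theta)$, and set $C(\theta)=\mathbb E[YF]$. Call the model *position-symmetric* if each permutation $\pi$ of $[n]$ acts on the coordinates of $\theta$, preserves the initialization, and satisfies
$$F(\pi x;\pi\theta)=F(x;\theta),\qquad \ell(\pi x,y;\pi\theta)=\ell(x,y;\theta).$$
This covers T-regular transformers that answer from a separate token or by pooling. It also covers unsupervised scratchpads, by averaging $F$ and $\ell$ over the generated tokens.

**Theorem 3.2 (Hardness).** Let the input be $\mathcal B$-exchangeable and the model position-symmetric. For every constant $k$, noisy GD satisfies
$$\mathbb E\,C(\theta_T)\le\Big(1+\frac{R\sqrt T}{\tau}\Big)\sqrt{\max\{\rho_k(\mathcal B),\ O(n^{-k-1})\}}.$$
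This remains true if some layers are frozen at some steps. In particular, weak learning implies constant $\mathcal B$-globality.

## 4. Independent Tokens Can Satisfy the Separation Condition

### 4.1 The Corrected Criterion

**Claim 4.1.** Suppose the tokens are independent, with law $P_b$ on block $B_b$, and $\|P_b-P_{b'}\|_1\ge1/\mathrm{poly}$ for $b\ne b'$. Then (1) holds for the losses of Thm. 3.1.

Together with the two theorems, this gives an exact characterization.

**Corollary 4.2.** Consider weak learning by position-symmetric transformers under noisy GD.

1. On exchangeable inputs, it is possible if and only if the globality is constant.
2. On the inputs of Claim 4.1, it is possible if and only if the $\mathcal B$-globality is constant.

### 4.2 PARITY

Let $n$ be even, let $B\subset[n]$ be any set of size $n/2$, and let $\beta=n^{-c}$ for any fixed $c\ge2$. *Tilted parity* has independent bits $X_i\in\{\pm1\}$ with
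$$\mathbb EX_i=0\ \ (i\in B),\qquad \mathbb EX_i=\beta\ \ (i\notin B),\qquad Y=\prod_{i\in B}X_i .$$
Every input has probability $2^{-n}(1\pm O(n\beta))$. The learner is not given $B$.

**Theorem 4.3 (The barrier fails).**

1. Tilted parity is well-behaved. For the ordinary histogram, $\rho_k\le e^{-\Omega(n)}$ for all $k\le n/4$.
2. Models A and B both weakly learn it by SGD and by noisy GD, with all parameters trained at one constant learning rate. The loss is $\ell^{\rm err}_\kappa$ for a suitable $\kappa\in\{\pm\frac12\}$. Model A may also use $\ell^{\rm sq}$.
3. With either algorithm, train all parameters for $T_1$ steps and then only $W_2$ for $T_2$ steps. For suitable polynomial hyperparameters, the expected accuracy is $1-o(1)$. Model A uses $\ell^{\log}_0$ and needs only one head and $d=2$. Model B uses $\ell^{\log}_{1/2}$.
4. If instead $\beta=0$, no position-symmetric model weakly learns the task by noisy GD.

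Parts 1 and 2 refute Conjecture 1. For a scratchpad of length one, the algorithm in Conjecture 2 is SGD on the expected cost of the sampled answer. That conjecture does not restrict the cost, so part 2 refutes it as well. Parts 3 and 4 are compatible because the exponent of the training time grows with $c$.

## 5. Discussion

Globality measures what a transformer can detect while it treats all positions alike. On exchangeable inputs, only the labels can break this symmetry, and globality is the right criterion. On other inputs, the label-free gradient can break it first. An inverse-polynomial bias on the *irrelevant* bits is then enough to make a dense parity learnable without CoT.

# Appendix

## A. Limitation and Future Directions

Our polynomials are large, and the models in the positive results have no layer normalization. The hyperparameters, including the stopping time and the sign of $\kappa$, may depend on the task and on $n$.

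Weak learning is measured in expectation, and the proof of Thm. 3.1 uses a set of initializations of inverse-polynomial probability. Polynomially many restarts with validation give a high-probability guarantee. Thm. 4.3(3) needs no restarts.

The lower bound concerns noisy GD, not single-sample SGD. Finding a criterion for general dependent inputs remains open.

## B. Common Tools

**Conventions.** The *body* $\vartheta$ consists of all parameters except $(W_1,\mathbf b,W_2)$. Put $f_0=\langle a,u\rangle$. In Model A write $\vartheta=(\omega,p)$, so that $\omega$ has constant dimension.

We choose hyperparameters in the following order: a time $t$; then $\varepsilon$ or $d$; then $M,\Gamma$; then $\lambda$; and finally $\eta$. Each is a sufficiently small or large power of $n$, given the earlier ones.

Let $\mathcal E$ be the event that, at initialization, all feedforward entries are at most $n$ in absolute value and:

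- in Model A, $\|\vartheta\|\le n$;
- in Model B, all body vectors have norm at most 2, and $Q,K$ have operator norm at most 3.

Then $\Pr(\mathcal E^c)=e^{-\Omega(n)}$. Within distance 1 of $\mathcal E$, the maps $u$ and $f_0$ and their derivatives of any fixed order are polynomially bounded, since they compose multilinear maps with softmax. These bounds do not depend on $\varepsilon$ in Model A or on $d$ in Model B.

The difference $f-f_0$ and its first two derivatives are at most $\lambda\cdot\mathrm{poly}\le1$. We can therefore fix $\Lambda=\mathrm{poly}$, *before all hyperparameters*, bounding the gradients and Hessians of $\ell$, $\Psi(f)$ and $\tanh f$ in this region. Flows run for time at most $t_1=1/(100\Lambda)$ stay in the region. For noisy GD we take $\tau=1$ and $R=\Lambda$, so clipping is inactive there.

**Lemma B.1 (Tracking).** On $\mathcal E$ and up to time $t_1$:

1. The gradient flow is within $\lambda\cdot\mathrm{poly}$ of the flow with $\lambda=0$.
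2. For any $\delta=1/\mathrm{poly}$ and small enough $\eta$, SGD and noisy GD stay within $\delta$ of the gradient flow with probability at least $1-\delta$.

*Proof.* For part 1, the vector fields differ by $\lambda\cdot\mathrm{poly}$, so Grönwall's inequality applies. For part 2, stop the iteration when it leaves the region. The accumulated noise is a martingale with second moment at most $\eta t_1(\Lambda^2+\dim\theta)$, and the Euler error is $O(\eta\Lambda)$. Apply Doob's inequality and the discrete Grönwall inequality. ∎

The next lemma is a standard approximation argument in the style of Barron (1993). It uses that $u$ has constant dimension in both models.

**Lemma B.2 (Random features).** For each constant $c$, there are polynomial $M,\Gamma$ such that the following holds with probability $1-e^{-n}$. For every $g$ that is bounded by $n^c$ and $n^c$-Lipschitz on $\{\|u\|\le n^c\}$, there is a vector $\mathbf c$ of polynomial norm with
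$$|g(u)-\langle\mathbf c,\psi(\Gamma(W_1u+\mathbf b))\rangle|\le n^{-c}\quad\text{on that ball.}$$

*Proof.* Extend $g$ to a Lipschitz function supported in a ball of polynomial radius, and mollify at an inverse-polynomial scale. The result $\tilde g$ is within $n^{-c}/3$ of $g$. Its derivatives of each fixed order are polynomially bounded, so $\int|\hat{\tilde g}(\xi)|(1+\|\xi\|^2)\,d\xi\le\mathrm{poly}$.

For $|s|\le L$, every $C^2$ function $h$ satisfies
$$h(s)=h(-L)+h'(-L)(s+L)_++\int_{-L}^Lh''(s')(s-s')_+\,ds'.$$
Apply this to each plane wave in the Fourier inversion formula. By homogeneity, $\tilde g(u)=\int\langle w,(u,1)\rangle_+\,d\mathfrak m(w)$ on the ball, for a signed measure $\mathfrak m$ on the unit sphere of polynomial total variation.

For any $\delta=1/\mathrm{poly}$, polynomially many standard Gaussian rows come within $\delta$ of every point of this sphere, with probability $1-e^{-n}$. Move the mass of $\mathfrak m$ to the nearest row, and use $|\psi(\Gamma s)/\Gamma-s_+|\le1/\Gamma$. Both errors are below $n^{-c}/3$ for small $\delta$ and large $\Gamma$. In Model B, absorb a factor $\sqrt d$ into $\Gamma$. ∎

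The *label-free flow* is $\dot\vartheta=-\nabla\mathbb E\Psi(f_0)$. The following lemma reduces learning to a property of this flow.

**Lemma B.3 (From features to weak learning).** Let $0\le t\le t_1/2$. Suppose that, with probability at least $1/\mathrm{poly}$, the label-free flow at time $t$ satisfies $\|a\|\ge\frac12$, $|f_0|\le4$ on all inputs, and
$$|\mathbb E[Yg(u)]|\ge1/\mathrm{poly}$$
for some $g$ as in Lem. B.2. Then SGD and noisy GD on all parameters weakly learn the task. For $\ell^{\rm err}_\kappa$, this holds after possibly replacing $\kappa$ by $-\kappa$.

*Proof.* Work on $\mathcal E$, and put $L_0=\mathbb E\Psi(f)$. Let $\theta^0,\theta^+,\theta^-$ be the gradient flows of $L_0$, $L_0-C$ and $L_0+C$ from the same initialization. Thus $\theta^\pm$ is trained on the labels $\pm Y$.

**Step (i): the accuracy has a non-negligible gradient.** We have
$$\nabla_{W_2}C=\lambda\,a\,\mathbb E\big[Y\,\mathrm{sech}^2(f)\,\psi(\Gamma(W_1u+\mathbf b))\big]^\top .$$
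Let $\mathbf c$ approximate $g(u)\cosh^2(\min\{|\langle a,u\rangle|,4\})$ as in Lem. B.2, and pair this gradient with $a\mathbf c^\top$. By Lem. B.1(1), with probability at least $1/\mathrm{poly}$,
$$\|\nabla C(\theta^0_t)\|\ge\delta:=\lambda/\mathrm{poly}.\tag{2}$$

**Step (ii): the two labelled flows move apart.** Let $D=\theta^+-\theta^-$ and $\Delta=\max_{[0,t_1]}\|D\|$. The midpoint $\bar\theta$ of $\theta^\pm$ satisfies $\|\dot{\bar\theta}+\nabla L_0(\bar\theta)\|\le\Lambda\Delta$. Grönwall's inequality then gives $\|\theta^\pm-\theta^0\|\le\Delta$. Since
$$\dot D=-\nabla L_0(\theta^+)+\nabla L_0(\theta^-)+\nabla C(\theta^+)+\nabla C(\theta^-),\tag{3}$$
we obtain $\|\dot D-2\nabla C(\theta^0)\|\le3\Lambda\Delta$.

The map $s\mapsto\nabla C(\theta^0_s)$ is $\Lambda^2$-Lipschitz. Integrate over $[t,t+h]$ with $h=\delta/(200\Lambda^2)$. Under (2),
$$2\Delta\ge2h\delta-\Lambda^2h^2-3\Lambda h\Delta,$$
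so $\Delta\ge h\delta/3$. Since $D$ is $4\Lambda$-Lipschitz and $D_0=0$, it follows that $\int_0^{t_1}\|D_s\|^2ds\ge1/\mathrm{poly}$ under (2). Hence some deterministic time $s$ has $\mathbb E[1_{\mathcal E}\|D_s\|^2]\ge1/\mathrm{poly}$.

**Step (iii): moving apart requires an accuracy gap.** By Taylor's theorem, each $\langle D,\nabla C(\theta^\pm)\rangle$ is within $\frac\Lambda2\|D\|^2$ of $C(\theta^+)-C(\theta^-)$. So (3) gives
$$\tfrac{d}{ds}\|D\|^2\le4\Lambda\|D\|^2+4\big(C(\theta^+)-C(\theta^-)\big).$$
Multiply by $e^{-4\Lambda s}$, integrate, and take expectations. Some deterministic $s'\le s$ then satisfies
$$\mathbb E\big[1_{\mathcal E}\big(C(\theta^+_{s'})-C(\theta^-_{s'})\big)\big]\ge1/\mathrm{poly}.$$

**Step (iv): symmetry.** Negate $a$ in Model A, or $(v,W_1,W_2)$ in Model B. This isometry preserves the initialization and $\mathcal E$, and sends $f$ to $-f$. It turns $\theta^-$ into a flow trained on $Y$ with $\Psi(-f)$ in place of $\Psi(f)$, whose value of $C$ is $-C(\theta^-)$.

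This replacement leaves the square loss unchanged and flips $\kappa$ in the error loss. So at least half of the gap is attained by training on $Y$. Lem. B.1(2) transfers the bound to both algorithms with $T=\lfloor s'/\eta\rfloor$. The event $\mathcal E^c$ costs only $e^{-\Omega(n)}$. ∎

**Lemma B.4 (From a margin to high accuracy).** Let $Y$ be a function of $X$, and run the gradient flow of $\mathbb E\ell^{\log}_\kappa(f_0,Y)$ to time $t$. Let $\mathcal X$ be a set of inputs of probability at least $1-1/n$. Suppose that, with probability $1-o(1)$,
$$|f_0(x)-f_0(x')|\ge1/\mathrm{poly}\quad\text{for all oppositely labelled }x,x'\in\mathcal X.\tag{4}$$
Then the two-stage training of Thm. 4.3(3) has expected accuracy $1-o(1)$.

*Proof.* By (4) and Lipschitz extension, $Y=g(u)$ on $\mathcal X$ for a $\mathrm{poly}$-Lipschitz $g$ with $|g|\le1$. Also $\|a\|\ge1/n$ with probability $1-o(1)$.

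Take $T_1=\lfloor t/\eta\rfloor$, and let $\mathbf c$ approximate $g(u)\ln n-\langle a,u\rangle$. By Lem. B.1, after the first stage the choice $W_2^\star=a\mathbf c^\top/(\lambda\|a\|^2)$ gives $f=g(u)\ln n+o(1)$ on all inputs. It has polynomial norm and loss $O(\ln n/n)$.

The loss is convex, $\Lambda$-Lipschitz and $\Lambda$-smooth in $W_2$. Exact gradient descent therefore comes within $\|W_2^\star-W_2\|^2/(2\eta T_2)$ of the loss of $W_2^\star$. Each exact step is nonexpansive, so the stochastic iterate differs from the exact one by at most $\eta^2T_2(\Lambda^2+\dim\theta)$ in mean square. Fix $\eta T_2$ to be a large polynomial and then take $\eta$ small. The expected loss is then $o(1)$. Finally, the error probability $1/(1+e^{2yf})$ is at most $2\ell^{\log}_\kappa$. ∎

## C. Proofs of Section 3

### C.1 Proof of Theorem 3.1

**Proof sketch.** We find one initialization whose label-free flow exposes the block histogram and $k$ chosen tokens. We then show that nearby initializations, which have inverse-polynomial probability, satisfy Lem. B.3.

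The pair $(X_S,N)$ takes polynomially many values. Hence $\rho_k\ge1/\mathrm{poly}$ provides positions $i_j$, symbols $\alpha_j$ and a block histogram $N^\star$ with
$$\Big|\mathbb E\Big[Y\,1_{N=N^\star}\prod_{j=1}^k1_{X_{i_j}=\alpha_j}\Big]\Big|\ge1/\mathrm{poly}.\tag{5}$$

**Step (i): a reference point.** Use $r+k$ heads. Split $\mathbb R^d$ orthogonally into a token space with orthonormal basis $(e_\alpha)$, unit vectors $z_0,o_0,\dots,o_k$, and one output slot $\mathbb R^{\mathcal A}$ per head. Complete the definition of $\omega^\star$ as follows:

- $V_h$ copies the token space into slot $h$ and vanishes on its orthogonal complement.
- $Q_h=I$ for all $h$.
- $K_h=h\,z_0o_0^\top$ for $h\le r$, and $K_{r+j}=z_0o_j^\top$ for $1\le j\le k$.
- $a$ is $2z_0$ plus the vector $\nu$ in slot 1. If $r=1$, take $\nu=0$.

Write $p_i^{(j)}=\langle o_j,p_i\rangle$. At $\omega^\star$, the attention scores do not depend on $x$. At $(\omega^\star,0)$ we have $f_0=2+\bar\nu$ and
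$$\partial\,\mathbb E\Psi(f_0)/\partial p_i^{(0)}=(\gamma_i-\bar\gamma)/n,\qquad\bar\gamma=\tfrac1n\textstyle\sum_i\gamma_i .$$

**Step (ii): separation exposes the block histogram.** Let $\Phi_t$ be the label-free flow map. If $r=1$, take $t=0$ and $\vartheta^{\rm in}=\vartheta^\circ=(\omega^\star,0)$.

If $r>1$, let $\omega_t(\omega)$ be the first component of $\Phi_t(\omega,0)$. The continuous map $\omega\mapsto\omega^\star+\omega-\omega_t(\omega)$ sends the ball of radius $\Lambda t$ about $\omega^\star$ into itself. By Brouwer's theorem, there is $\vartheta^{\rm in}=(\omega^{\rm in},0)$ with
$$\vartheta^\circ:=\Phi_t(\vartheta^{\rm in})=(\omega^\star,p^\circ).$$
By exchangeability and uniqueness of the flow, $p^\circ$ is constant on blocks. Moreover,
$$p_i^{\circ(0)}=-t(\gamma_i-\bar\gamma)/n+O(\Lambda^2t^2).$$
By (1), for small $t$ the numbers $\xi_b=\exp p_i^{\circ(0)}$, $i\in B_b$, lie in $[\frac12,2]$ and are pairwise $1/\mathrm{poly}$ apart.

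In both cases, slot $h\le r$ of $u(x;\vartheta^\circ)$ equals
$$\frac{\sum_b\xi_b^h\,N_{b,\cdot}(x)}{\sum_b\xi_b^h\,|B_b|}+\text{a vector independent of }x,$$
with $\xi_1=1$ if $r=1$. The Vandermonde matrix $(\xi_b^h)$ has an inverse of polynomial norm. So the first $r$ slots depend only on $N(x)$, and distinct block histograms give values at least $1/\mathrm{poly}$ apart.

Choose a smooth function $\chi$ of these slots, with polynomially bounded derivatives, such that $\chi(u(x;\vartheta^\circ))=1_{N(x)=N^\star}$.

**Step (iii): derivatives expose the individual tokens.** Let $u_j$ be coordinate $\alpha_j$ of slot $r+j$, minus the constant $\langle e_{\alpha_j},p_{i_j}\rangle$ evaluated at $\vartheta^\circ$. Let $\partial_j=\partial/\partial p_{i_j}^{(j)}$, and let $s_j\ge1/(2n)$ be the value of $\sigma^{r+j}_{i_j}$ at $\vartheta^\circ$. Differentiating the softmax gives
$$(1+s_j^{-1}\partial_j)\,u_j=1_{x_{i_j}=\alpha_j}\quad\text{at }\vartheta^\circ.$$

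Put $g=\chi\prod_ju_j$ and $\mathcal G(\vartheta)=\mathbb E[Yg(u(X;\vartheta))]$. At $\omega^\star$, the coordinate $p^{(j)}_{i_j}$ affects only slot $r+j$. Therefore $\prod_j(1+s_j^{-1}\partial_j)\,\mathcal G(\vartheta^\circ)$ equals the expectation in (5). So some partial derivative of $\mathcal G$ of order at most $k$ has magnitude at least $1/\mathrm{poly}$ at $\vartheta^\circ$.

By the variational equations, $\Phi_t$ and $\Phi_{-t}$ have polynomially bounded derivatives up to order $k+1$. Apply the chain rule to $\mathcal G=(\mathcal G\circ\Phi_t)\circ\Phi_{-t}$. It shows that $\mathcal G\circ\Phi_t$ also has a partial derivative of order at most $k$ and magnitude at least $1/\mathrm{poly}$ at $\vartheta^{\rm in}$. None of these bounds involves $\varepsilon$.

**Step (iv): random initialization.** Let $Z$ be standard Gaussian, and let $P(Z)$ be the degree-$k$ Taylor polynomial of $\mathcal G(\Phi_t(\vartheta^{\rm in}+\varepsilon Z))$. One coefficient of $P$ has magnitude at least $\varepsilon^k/\mathrm{poly}$. Expanding in Hermite polynomials gives $\|P\|_{L^2}\ge\varepsilon^k/\mathrm{poly}$.

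Hypercontractivity gives $\mathbb EP^4\le9^k(\mathbb EP^2)^2$. By the Paley–Zygmund inequality, $|P|\ge\frac12\|P\|_{L^2}$ with constant probability. With probability $1-o(1)$ we also have $\|Z\|\le n$, and then the Taylor remainder is at most $\varepsilon^{k+1}\mathrm{poly}$. So for small $\varepsilon$, with constant probability,
$$|\mathcal G(\Phi_t(\vartheta^{\rm in}+\varepsilon Z))|\ge\varepsilon^k/\mathrm{poly},\qquad \|a\|\ge1,\qquad |f_0|\le4 .$$

The true initialization and $\vartheta^{\rm in}+\varepsilon Z$ give $p$ the same law. On $\{\|\omega-\omega^{\rm in}\|\le1\}$, the density of the former is $\Omega(\varepsilon^{\dim\omega})$ times that of the latter. Since $\dim\omega$ is constant, the displayed event has probability at least $1/\mathrm{poly}$ under the true initialization. Lem. B.3 completes the proof. ∎

### C.2 Proof of Theorem 3.2

Let $\mathfrak S=\prod_b\mathrm{Sym}(B_b)$, which acts orthogonally on $L^2(P_X)$. Put $m(x)=\mathbb E[Y\mid X=x]$, and let $\pi$ be uniform in $\mathfrak S$.

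We use the following known bound (Rasala, 1977; see also Ellis et al., 2011). For each fixed $j$, an irreducible representation of $S_L$ whose first row and first column both have length at most $L-j$ has dimension $\Omega(L^j)$.

**Step (i): globality bounds alignment.** We claim that every $h\in L^2(P_X)$ satisfies
$$\mathbb E_\pi\langle\pi m,h\rangle^2\le\delta\|h\|^2,\qquad\delta=\max\{\rho_k(\mathcal B),O(n^{-k-1})\}.\tag{6}$$
Decompose $m$ and $h$ into isotypic components, indexed by the irreducible representations $U$. Schur orthogonality and Cauchy–Schwarz give
$$\mathbb E_\pi\langle\pi m,h\rangle^2\le\sum_U\frac{\|m_U\|^2\|h_U\|^2}{\dim U}.$$
It suffices to show that $\|m_U\|^2/\dim U\le\delta$.

Each $U$ corresponds to one partition per block. By Young's rule, only partitions with at most $|\mathcal A|$ rows occur. Let $k_b$ be the number of boxes below the first row for block $b$.

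If $\sum_bk_b>k$, the dimension bound gives
$$\dim U=\Omega\Big(\prod_bn^{\min\{k_b,k+1\}}\Big)=\Omega(n^{k+1}).$$
This suffices because $\|m\|\le1$.

If $\sum_bk_b\le k$, choose a set $S$ with $k_b$ points in block $b$. By Young's rule, $U$ has a nonzero vector fixed by the pointwise stabilizer of $S$. Let $\Pi_S$ average over this stabilizer. Its orbits are the level sets of $(x_S,N(x))$, so $\Pi_Sm=\mathbb E[Y\mid X_S,N]$.

The operator $\mathbb E_\pi\Pi_{\pi S}$ is positive semidefinite and central in the group algebra. Taking its trace on $U$ shows that it acts there as a scalar of size at least $1/\dim U$. Therefore
$$\|m_U\|^2/\dim U\le\mathbb E_\pi\|\Pi_{\pi S}m\|^2\le\rho_k(\mathcal B).$$
This proves (6).

**Step (ii): comparison with random labels.** Let $\mathbb P_\pi$ be the law of the training trajectory on $(\pi X,Y)$. Let $\mathbb P_0$ be its law when $Y$ is an independent uniform sign. All these tasks have the same input law.

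Write the clipped gradient as $g_0(x;\theta)+y\,g_1(x;\theta)$, where $\|g_1\|\le R$. At a given $\theta$, the mean gradients under the two tasks differ by $\langle\pi m,g_1\rangle$. The chain rule for relative entropy, followed by (6) in each coordinate, gives
$$\mathbb E_\pi\mathrm{KL}(\mathbb P_0\|\mathbb P_\pi)\le\sum_{s<T}\frac{\mathbb E_{\mathbb P_0}\mathbb E_\pi\|\langle\pi m,g_1(\cdot\,;\theta_s)\rangle\|^2}{2\tau^2}\le\frac{TR^2\delta}{2\tau^2}.$$
Frozen coordinates contribute nothing to this sum.

By position symmetry, $\mathbb E\,C(\theta_T)=\mathbb E_{\mathbb P_\pi}\langle\pi m,F(\cdot\,;\theta_T)\rangle$ for every $\pi$. Average over $\pi$. By Pinsker's inequality, replacing $\mathbb P_\pi$ with $\mathbb P_0$ costs at most $R\sqrt{T\delta}/\tau$. The remaining expectation is at most $\sqrt\delta$ by (6).

For the last assertion of the theorem, choose $k$ large compared with the exponents of $R$, $T$, $1/\tau$ and $1/\mathbb E\,C(\theta_T)$. ∎

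## D. Proofs of Section 4

### D.1 Proof of Claim 4.1

Take $i\in B_b$ and $j\in B_{b'}$ with $b\ne b'$. Let $h(\alpha,\alpha')$ be the mean of $\Psi'(2+\bar\nu)$ when $X_i$ and $X_j$ are set to $\alpha$ and $\alpha'$. It is symmetric and equals $\bar h+O(1/n)$ for a number $\bar h$. Since $\Psi'$ has no zero on $[1,3]$, we have $|\bar h|=\Omega(1)$. Now
$$\gamma_i-\gamma_j=\sum_{\alpha,\alpha'}P_b(\alpha)P_{b'}(\alpha')\,h(\alpha,\alpha')\,\big(\nu(\alpha)-\nu(\alpha')\big).$$
By antisymmetry, this sum vanishes when $P_b$ is replaced by $P_{b'}$. Subtracting that version gives
$$\gamma_i-\gamma_j=\bar h\,\langle P_b-P_{b'},\nu\rangle+O(\|P_b-P_{b'}\|_1/n).$$
For uniform $\nu\in[-1,1]^{\mathcal A}$, the inner product has magnitude below $\|P_b-P_{b'}\|_\infty/r^2$ with probability at most $r^{-2}$. A union bound over pairs gives one $\nu$ satisfying (1). ∎

### D.2 Proof of Theorem 4.3

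Write $\mu=\frac1n\sum_ix_i$.

**Parts 1 and 4.** Every input has exponentially small probability. The indicator covariance is block diagonal with eigenvalues at most 1, while $\sum_i\mathrm{Var}X_i=\Theta(n)$. So the input is well-behaved.

If $|S|\le n/4$, at least $n/4$ positions of each of $B$ and $B^c$ lie outside $S$. For all real $\phi$, independence gives
$$\big|\mathbb E[Ye^{\mathrm i\phi\sum_iX_i}\mid X_S]\big|\le\big(|\sin\phi|\,|\cos\phi+\mathrm i\beta\sin\phi|\big)^{n/4}\le(\tfrac12+\beta)^{n/4}.$$
Fourier inversion over the $n+1$ values of $\mu$ yields
$$\mathbb E\big|\mathbb E[Y\mid X_S,\mu]\big|\le(n+1)(\tfrac12+\beta)^{n/4}.\tag{7}$$
This proves part 1. The same bound holds for $\beta=0$. In that case the input is exchangeable, so Thm. 3.2 gives part 4.

**Part 2 for Model A.** The label is a function of the block histogram of $(B,B^c)$, so $\rho_0=1$ for this partition. Apply Claim 4.1 and Thm. 3.1.

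In the rest of the proof, $O(t^j)$ hides a power of $n$ that does not depend on $t$ or on later hyperparameters.

**Part 3 for Model A.** Use one head and $d=2$, and put $\mathbf k=K^\top Qz_0$ and $v=V^\top a$. At $p=0$,
$$f_0=\varphi(\omega,\mu),\qquad\nabla_{p_i}f_0=\sigma_i\Big(v+\Big\langle v,\ e_{x_i}-\sum_j\sigma_je_{x_j}\Big\rangle\mathbf k\Big)=:\tfrac1nJ_{x_i}(\omega,\mu).$$
The functions $\varphi$ and $J_\pm$ are analytic and independent of $n$. Let $J=J_+-J_-$.

If $\mathbf k\ne0$ is orthogonal to $e_\pm$, then
$$\partial_\mu\varphi=\tfrac12\langle v,e_+-e_-\rangle,\qquad J=\langle v,e_+-e_-\rangle\,\mathbf k.$$
If $V=0$, then $\varphi=\langle a,z_0\rangle$. Hence none of $\varphi$, $\partial_\mu\varphi$ and $J$ vanishes identically at $\mu=0$. By analyticity, all three are nonzero there for almost every $\omega$. Fix a compact set of such $\omega$; the estimates below are uniform on it.

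At $p=0$, the gradient of the population loss with respect to $p_i$ takes one value $G_B$ on $B$ and one value $G_{B^c}$ off $B$. The derivative of $\ell_0^{\log}$ is $\tanh f-y$. So for $i\in B$ and $j\notin B$,
$$G_{B^c}-G_B=\frac1n\,\mathbb E\Big[(\tanh\varphi-Y)\,J\,\frac{X_j-X_i}2\Big].$$

The label term is $e^{-\Omega(n)}$ by (7). The configurations $(X_j,X_i)=(1,-1)$ and $(-1,1)$ give the same $\mu$, and their probabilities differ by $\beta/2$. Since $\mu\to0$ in probability,
$$G_{B^c}-G_B=\frac\beta{2n}\big(\tanh\varphi(\omega,0)\,J(\omega,0)+o(1)\big).$$

Run the flow from $(\omega,0)$, and write $G_i$ for the initial gradient at position $i$. At time $t$,
$$f_0(x)=\varphi(\omega_t,\mu)-\frac tn\sum_i\langle J_{x_i}(\omega,\mu),G_i\rangle+O(t^2).$$

Let $\mathcal X=\{|\mu|\le n^{-1/4}\}$, which has probability $1-e^{-\Omega(\sqrt n)}$. Take oppositely labelled $x,x'\in\mathcal X$. If their means differ, then $|f_0(x)-f_0(x')|\ge\Omega(1/n)-O(t)$. If their means agree, their numbers of $+1$ bits in $B$ differ by some integer $s\ne0$, and
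$$f_0(x)-f_0(x')=\frac{st\beta}{2n^2}\big(\tanh\varphi(\omega,0)\,\|J(\omega,0)\|^2+o(1)\big)+O(t^2).$$

For small $t$, the gap is at least $2t\beta/n^3$ in both cases. For small $\varepsilon$, Grönwall's inequality shows that the random initial $p$ leaves a gap of $t\beta/n^3$, with probability $1-o(1)$. These exponents do not depend on the compact set, whose probability can be arbitrarily close to one. Thus (4) holds with probability $1-o(1)$, and Lem. B.4 applies.

**Parts 2 and 3 for Model B.** Let $\kappa=\frac12$. We treat together the label-free flow of $\ell_\kappa^{\rm err}$ and the flow of $\ell_\kappa^{\log}$, both with $\lambda=0$. Define
$$\mathbf k=K^\top Qz_0,\qquad v_i=\langle v,z_i\rangle,\qquad w_i=\sigma_i(v_i-u),$$
$$A=\|Qz_0\|^2I+\|z_0\|^2K^\top K+K^\top QQ^\top K.$$
Let $\ell'$ be the derivative in $u$ of the objective being followed. The flow equations are
$$\dot v=-\mathbb E\Big[\ell'\sum_i\sigma_iz_i\Big],\qquad\dot{\mathbf k}=-A\,\mathbb E\Big[\ell'\sum_iw_iz_i\Big],$$
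$$\dot p_i=-\mathbb E[\ell'(\sigma_iv+w_i\mathbf k)],\qquad\dot e_\alpha=-\mathbb E\Big[\ell'\sum_{i:X_i=\alpha}(\sigma_iv+w_i\mathbf k)\Big].$$

Take $d\ge t^{-12}$, and let $A_0=\mathrm{tr}(A)/d\ge0$ at initialization. By Chebyshev's inequality, with probability $1-o(1)$ the following hold initially, with entrywise error $O(t^4)$:

- The Gram matrix of $\mathbf k,v,e_\pm,p_1,\dots,p_n$ is the identity.
- For $z,z'\in\{e_\pm,p_1,\dots,p_n\}$, we have $\langle z,Az'\rangle=A_0\,1_{z=z'}$.

Up to time $t$, all parameters move by $O(t)$. Hence $\sigma_i=1/n+O(t)$ and $v_i,w_i=O(t)$. Also $\ell'=\kappa+O(t)$ for the first flow, and $\ell'=\kappa-Y+O(t)$ for the second. Since $Y$ is uncorrelated with every function of a single bit, it drops out of all leading terms below.

*Values.* At time $s\le t$,
$$\tfrac d{ds}\langle v,e_\pm\rangle=-2\kappa\big(\tfrac12\pm\tfrac\beta4\big)+O(t),\qquad\tfrac d{ds}\langle v,p_i\rangle=-\tfrac{2\kappa}n+O(t).$$
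With $\bar v=\frac1n\sum_iv_i$, this gives
$$v_i-\bar v=-\tfrac{\kappa\beta s}2(x_i-\mu)+O(t^2),\qquad w_i=-\tfrac{\kappa\beta s}{2n}(x_i-\mu)+O(t^2).$$

*Attention logits.* The inner products of $\mathbf k$ with $v$, $e_\pm$ and $p_i$ have derivatives $O(t)$, so they are $O(t^2)$. Substituting this back into the flow equations gives
$$\tfrac d{ds}\langle\mathbf k,p_i\rangle=-(1+A_0)\,\kappa\,\mathbb Ew_i+O(t^2).$$
Let $\chi_i=1$ on $B$ and $\chi_i=-1$ off $B$. Since $\mathbb E[X_i-\mu]=-\chi_i\beta/2$, at time $t$ we have
$$\langle\mathbf k,p_i\rangle=-(1+A_0)\frac{\kappa^2\beta^2t^2}{8n}\chi_i+O(t^3).$$

*Output.* Expanding the softmax gives $u=\bar v+\frac1n\sum_i\langle\mathbf k,z_i\rangle(v_i-\bar v)+O(t^4)$. Therefore
$$u=\bar v+h(\mu)+(1+A_0)\frac{\kappa^3\beta^3t^3}{16n^2}\sum_i\chi_ix_i+O(t^4),$$
where $h(\mu)=O(t^3)$ comes from the token part of the logits. The term $\bar v$ is exactly affine in $\mu$, with slope $-\kappa\beta t/2+O(t^2)$.

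Inputs with different means are therefore separated by $\Omega(\beta t/n)$. For inputs with equal means and opposite labels, $\sum_i\chi_ix_i$ differs by at least 4, so they are separated by $\Omega(\beta^3t^3/n^2)$. Thus (4) holds on all inputs, for both flows.

For the logistic flow, Lem. B.4 gives part 3. For the label-free flow, $Y=g(u)$ for a bounded $\mathrm{poly}$-Lipschitz $g$, while $a=1$ and $|f_0|=O(t)$. Lem. B.3 then gives part 2. ∎
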